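\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amssymb,mathtools,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Rnn}{\mathbb R_{\ge0}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ex}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\PH}{PH}
\DeclareMathOperator{\CP}{CP}
\DeclareMathOperator{\Def}{Def}
\DeclareMathOperator{\Fib}{Fib}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\title{Sharp Limits of Barcode Regularisation\\
for Dense Graph Bases under the Edge Filtration}
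\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Top-NMF learns graph-valued basis functions by adding a score of the barcode
of the edge filtration to a least-squares factorisation loss. The local
minimisers of its graph score are disjoint unions of cliques. We determine
how far this approach can be taken when the score is an arbitrary function
of the same barcode and the objective is minimised globally. Our main tool
is a deterministic structure theorem: on $N$ vertices, every active basis
row is a vertexwise thresholding of its unregularised update, with an
$\ell_1$ error of order $N$ when the margin is fixed and the update has
bounded range. For dense atoms, a fixed number of observations and Gaussian
noise of fixed variance, it follows that a well-conditioned dictionary can
be recovered only if each atom is close to a weighting whose level graphs
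are single cliques. In rank one, an explicit spanning-tree score recovers
every such atom. The original score already fails on one noisy observation
of a clique occupying a fixed proper fraction of the vertices. For one
observation of $k\ge2$ disjoint cliques of linear size, we compute the least
$\ell_1$ error attainable by any score, including its leading constant. It
is of order $N^2$. For equal cliques covering the vertices it is
asymptotically at least half the error of the best entrywise threshold.
Exact recovery has a sharp threshold at noise variance $1/(8\log N)$.
\end{abstract}

\section{Introduction}

A regulariser tells a learning method which solutions to prefer when the
data are inconclusive. In non-negative matrix factorisation (NMF)
\cite{lee}, such preferences shape the basis functions and can protect them
from noise. Persistent homology supplies preferences that concern
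connectivity and cycles. De Jong van Lier, Kaji and Kim \cite{topnmf} develop
this idea as Top-NMF, in which each basis function determines a filtration
and a scalar score of its barcode is added to the reconstruction loss. For
graph data they filter by edge weight. They introduce a clique-promoting
score $\CP_\alpha$ and prove that its local minimisers are cluster graphs,
that is, disjoint unions of cliques.

The framework leaves the choice of score open, and one may hope that a
well-chosen score will restore a cluster graph from a noisy observation. A
description of the minimisers of the score does not decide this. A score is
constant on the set of all weightings with a given barcode, so the choice
within that set is made by the data alone. We study this choice, and thereby
obtain bounds for all scores at once, including discontinuous ones and ones
designed with knowledge of the true basis.

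The outcome is that a barcode score can do little more than give each vertex
its own threshold. At each level, a regularised basis row keeps essentially
those edges whose unregularised value exceeds the thresholds of both
endpoints. This suffices to separate one dense group from a background. It
does not suffice to separate two groups from each other, because a low
threshold at a vertex admits its edges to both groups.

We draw three consequences for global minimisers, with dense atoms, a fixed
number of observations, Gaussian noise and a growing number $N$ of vertices.
First, at fixed noise level a well-conditioned dictionary can be recovered
only if each atom is close to a \emph{nested clique}, a weighting of the form
$\min\{u(a),u(b)\}$ on the edge $ab$. Second, in rank one this condition is
sufficient, and a single explicit score recovers all such atoms. This is a
strict improvement on $\CP_\alpha$, which fails on one noisy observation of a
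single clique for every choice of its parameters. Third, for one observation
of several cliques of linear size we find the optimal error over all scores
and the noise threshold for exact recovery. For two equal cliques covering
the vertices, the best score tolerates twice the noise variance tolerated by
rounding each entry. A semidefinite programme tolerates about $N$ times as
much as the best score.

\paragraph{Organisation}
Section~\ref{sec:related} discusses earlier work, and
Section~\ref{sec:setup} reduces regularisation to a selection within a
barcode fibre. Section~\ref{sec:structure} states the structure theorem, and
Section~\ref{sec:recovery} states its consequences for recovery. The longer
proofs are in Appendix~\ref{sec:proofs}.

\section{Related Work}
\label{sec:related}

\paragraph{Barcode losses for weighted graphs}
The barcode of an edge filtration splits the edge weights into those of a
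maximum-weight spanning tree and the rest. Songdechakraiwut and Chung
\cite{sc} use this decomposition to learn brain networks by minimising a
squared loss plus a Wasserstein loss between barcodes. They observe that
different networks can share a barcode, and rely on the squared loss to
choose between them. Theorem~\ref{thm:structure} describes that choice for
non-negative weights. The spanning-tree formula for $\CP_\alpha$ and the
description of its minimisers are in \cite[Section~5.2]{topnmf}. The
convergence results in \cite{topnmf,carriere} concern stationarity. No
statistical recovery theorem is claimed in \cite{topnmf}, and its synthetic
clique experiment is noiseless, so our results do not contradict it.

\paragraph{Fibres of persistent homology}
The set of inputs with a prescribed barcode has been studied for functions on
an interval \cite{curry}, filtrations of a complex \cite{lt} and point clouds
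\cite{beers}. In particular, it is known that many merge trees share a
barcode \cite{curry}. We need a metric statement: a weighting with only one
growing component can be found in the fibre at small $\ell_1$ distance from
any given weighting. The obstruction is related to the chaining effect of
single linkage, which computes the same merge tree \cite{cm}. Here it
persists even when the weights are optimised and the whole barcode is
prescribed. We know of no earlier recovery bound that holds for all scores of
this barcode.

\paragraph{Planted structure in noisy matrices}
Without the restriction to barcode scores, our examples are statistically
easy. A single elevated submatrix can be located by a combinatorial scan
\cite{bis}, and least squares estimates block models at the optimal rate
\cite{glz}. Two communities in Gaussian noise are recovered exactly by a
semidefinite programme up to a variance of order $N/\log N$ \cite{bandeira}.
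Our proofs use three standard devices: the bookkeeping of the elder rule
\cite{eh}, the exchange argument behind the rearrangement inequality
\cite{hlp}, and union bounds over vertex labellings as in \cite{glz}.

\section{Barcode Fibres and Problem Setup}
\label{sec:setup}

Let $U$ be a set of $N\ge3$ vertices. For $S\subseteq U$, write $K(S)$ for the
set of pairs in $S$, and put $E:=K(U)$. For $y\in\R^E$ and $F\subseteq E$,
write $y(F):=\sum_{e\in F}y(e)$ and $\osc(y):=\max y-\min y$.

A weighting $v\in\Rnn^E$ has level graphs $(U,E_\tau(v))$, where
$E_\tau(v):=\{e:v(e)\ge\tau\}$ and $\tau>0$. As in \cite{topnmf}, these are
one-dimensional complexes, and basis rows belong to
$\cA:=\{v\in[0,1]^E:\|v\|_\infty=1\}$. Set
\[
m_v(\tau):=|E_\tau(v)|,\qquad
\rho_v(\tau):=N-\beta_0(U,E_\tau(v)),
\]
so that $\beta_1=m_v-\rho_v$. All vertices are born together and no cycle
dies. The barcode $\PH(v)$ in degrees zero and one therefore carries the same
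information as the pair $(m_v,\rho_v)$. The \emph{fibre} of $v$ is
\[
\Fib(v):=\{v'\in\Rnn^E:\ m_{v'}=m_v,\ \rho_{v'}=\rho_v\}.
\]
It is a finite set of rearrangements of $v$, and $\Fib(cv)=c\Fib(v)$ for
$c>0$. If $d_1\ge\dots\ge d_{N-1}$ are the weights of a maximum-weight
spanning tree, then $\rho_v(\tau)=\#\{i:d_i\ge\tau\}$. The tree weight
satisfies
\begin{equation}
T(v):=\sum_id_i=\int_0^\infty\rho_v(\tau)\,d\tau
\le\min\{N\|v\|_\infty,\ \sqrt N\|v\|_2\}.
\label{eq:T}
\end{equation}

Given $X\in\R^{n\times E}$, consider
\begin{equation}
\|X-WV\|_F^2+q\bigl(\PH(v_1),\dots,\PH(v_r)\bigr),
\qquad W\in\Rnn^{n\times r},\quad V\in\cA^r,
\label{eq:objective}
\end{equation}
where $v_1,\dots,v_r$ are the rows of $V$. The \emph{score} $q$ is any
function with values in $\R\cup\{+\infty\}$. It includes the regularisation
weight and may depend on $N$, on $X$ and on the true atoms. A score
\emph{prescribes} a barcode if it is zero there and infinite elsewhere. A
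\emph{barcode fit} is a global minimiser of \eqref{eq:objective} with finite
value. We allow negative entries in $X$ in order to treat Gaussian noise.

To measure how well $v$ fits a vector $y$ compared with the rest of its
fibre, define
\[
\gamma(y,v):=\max_{v'\in\Fib(v)}\ip{y}{v'-v}\ge0 .
\]

\begin{lemma}
\label{lem:fibre}
\leavevmode
\begin{enumerate}
\item Let $(W,V)$ be a barcode fit in which column $w_j$ of $W$ is non-zero.
Let $y_j:=v_j+(X-WV)^\top w_j/\|w_j\|_2^2$ be the unregularised update of row
$j$. Then $\gamma(y_j,v_j)=0$.
\item Let $n=r=1$ and $X=x$, with $x(E)>0$. The basis $v$ of every barcode
fit satisfies $\gamma(x,v)=0$. If the score prescribes a barcode, the bases
of its fits are exactly the maximisers of $\ip{x}{\cdot}$ on that fibre.
\end{enumerate}
\end{lemma}

\begin{proof}
As a function of row $j$, the loss is $\|w_j\|_2^2\|v-y_j\|_2^2$ plus a
constant. Both $\|v\|_2$ and the score are constant on a fibre, which proves
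(1). In (2), minimising over $w\ge0$ leaves the loss
$\|x\|_2^2-\ip{x}{v}_+^2/\|v\|_2^2$. A fibre is invariant under vertex
permutations, and averaging over them shows that the maximum of
$\ip{x}{\cdot}$ on it is positive. Both assertions follow.
\end{proof}

\section{Barcode Regularisation as Vertexwise Thresholding}
\label{sec:structure}

Consider two disjoint unit-weight cliques with $N/2$ vertices each. Their
barcode records the number of edges and the fact that there are two
components. The same barcode is obtained by isolating one vertex and placing
that many edges on the others in any connected pattern. A fit to noisy data
can thus give up about $N/2$ edges at one vertex in exchange for the freedom
to follow the noise on almost all other edges.

The next lemma makes this exchange for any weighting, at all levels at once.

\begin{lemma}
\label{lem:star}
For every $v\in\Rnn^E$ there are an ordering $a_0,\dots,a_{N-1}$ of $U$ and a
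rearrangement $v^\circ$ of $v$ such that $\|v-v^\circ\|_1\le2T(v)$ and
\begin{equation}
v^\circ(a_0a_j)=d_j\quad(j>0),\qquad
v^\circ(a_ia_j)\le d_j\quad(0<i<j).
\label{eq:star}
\end{equation}
Every rearrangement of $v$ satisfying \eqref{eq:star} belongs to $\Fib(v)$,
and its edges at level $\tau$ lie in $K(\{a_0,\dots,a_{\rho_v(\tau)}\})$.
\end{lemma}

Weights on edges that avoid $a_0$ can now be exchanged freely, subject to the
caps in \eqref{eq:star}, without changing the barcode. If $\gamma(y,v)$ is
small, few such exchanges can improve the fit to $y$. This gives our main
structural result.

\begin{theorem}
\label{thm:structure}
Let $v\in\Rnn^E$, $y\in\R^E$ and $\delta>0$. There are non-decreasing
functions $u_a:\R\to[0,\|v\|_\infty]$, one for each $a\in U$, such that
$\psi_t(ab):=\min\{u_a(t),u_b(t)\}$ satisfies
\begin{equation}
\sum_{e\in E}\dist\Bigl(v(e),
\bigl[\psi_{y(e)-\delta}(e),\,\psi_{y(e)}(e)\bigr]\Bigr)
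\le\Delta_\delta(y,v),
\label{eq:structure}
\end{equation}
where
\[
\Delta_\delta(y,v):=3T(v)+\frac2\delta\bigl(\gamma(y,v)+T(v)\osc(y)\bigr).
\]
Each $u_a$ is a right-continuous step function that vanishes below $\min y$
and jumps only at values of $y$.
\end{theorem}

Up to the margin $\delta$ and the stated error, $v(ab)$ is therefore
$\min\{u_a(y(ab)),u_b(y(ab))\}$. For a row of a barcode fit with $w_j\ne0$,
Lemma~\ref{lem:fibre} gives
$\Delta_\delta(y_j,v_j)\le N(3+2\osc(y_j)/\delta)$, although the sum has
$\binom N2$ terms. The order $N$ cannot be reduced.

\begin{example}
\label{ex:sharp}
Let $\theta$ be the indicator of a cluster graph whose non-trivial components
have at least $m$ vertices. Any other member of $\Fib(\theta)$ must split one
of these cliques between components. Otherwise the component count would
force the same partition, and the edge count would force the same graph. It
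therefore deletes at least $m-1$ edges of $\theta$ and adds equally many.

Now take two cliques of size $m=N/2$. Choose $s=\lfloor(m-1)/3\rfloor$
vertex-disjoint paths $a'abb'$, with $a,a'$ in one clique and $b,b'$ in the
other. Obtain $y\in\{0,1\}^E$ by flipping $\theta$ on these $3s\le m-1$
edges. Then $\theta$ is a nearest point to $y$ in its fibre, so
$\gamma(y,\theta)=0$. For $v=\theta$ and $\delta=1$, each path contributes at
least
\[
(1-u_a(0))+(1-u_b(0))+\min\{u_a(0),u_b(0)\}\ge1
\]
to \eqref{eq:structure}. The left side is thus at least $N/6-1$ for every
choice of the functions $u_a$, while $\Delta_1(y,\theta)\le5N$.
\end{example}

\section{Recovery Limits by Type of Atom}
\label{sec:recovery}

We apply Theorem~\ref{thm:structure} first to general atoms, then to those
that can be recovered, and finally to cluster graphs. Limits are taken as
$N\to\infty$. ``With high probability'' means with probability tending to
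one, and the symbols $o(\cdot)$ and $O(\cdot)$ are understood in probability
when applied to random quantities.

\subsection{A lower bound for general atoms}

A \emph{nested clique} is a weighting $\psi(ab)=\min\{u(a),u(b)\}$ with
$u:U\to\Rnn$. Each of its level graphs is one clique together with isolated
vertices. Let $\cN$ be the set of nested cliques, and let
$\dist_1(\theta,\cN)$ be the $\ell_1$ distance to it. For binary $\theta$,
integration over levels shows that this is the number of edge edits needed to
reach a single clique with isolated vertices. It is of order $N^2$ for two
disjoint cliques of linear size, and for a complete bipartite graph with
parts of linear size.

\begin{proposition}
\label{prop:general}
Let $\theta\in[0,1]^E$, and let $y$ have independent coordinates. Suppose
that, for some $t\in\R$ and $\delta,\kappa>0$,
\[
\Prob(y(e)\le t)\ge\kappa,\qquad \Prob(y(e)\ge t+\delta)\ge\kappa
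\qquad(e\in E).
\]
With probability at least $1-\exp(-N)$, every $v\in\Rnn^E$ satisfies
\[
\|v-\theta\|_1\ge\frac\kappa2\dist_1(\theta,\cN)
-\Delta_\delta(y,v)-N\log(N+1)-2N.
\]
\end{proposition}

The hypothesis covers non-negative data. For instance, let $x$ be obtained
from a binary $\theta$ by flipping each entry independently with a fixed
probability $\kappa\in(0,1/2]$. With high probability, every rank-one barcode
fit to $x$ has
$\|v-\theta\|_1\ge\frac\kappa2\dist_1(\theta,\cN)-O(N\log N)$.

\subsection{Nested cliques and the defect score}

A graph with $N-\rho$ components has at most $\binom{\rho+1}2$ edges. For
$v\in\cA$, we integrate the shortfall over all levels and define the
\emph{defect score}
\begin{equation}
\Def(v):=\int_0^1\left[\binom{\rho_v(\tau)+1}2-m_v(\tau)\right]d\tau
=\sum_{i=1}^{N-1}i\,d_i-\sum_{e\in E}v(e).
\label{eq:def}
\end{equation}
It depends only on the barcode, is Lipschitz and piecewise linear, and is
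evaluated by one maximum-spanning-tree computation.

\begin{proposition}
\label{prop:def}
For $v\in\cA$, let $\bar v(ab):=\min\{\max_cv(ac),\max_cv(bc)\}$. Then
$\bar v\in\cN\cap\cA$, $\bar v\ge v$, and
\[
0\le\Def(v)\le\|\bar v-v\|_1\le4\Def(v).
\]
The score vanishes exactly on $\cN\cap\cA$.
\end{proposition}

Fix $n$, $r$, $\sigma>0$ and a matrix $A\in\Rnn^{n\times r}$ without zero
columns. For each $N$, let $\Theta\in[0,1]^{r\times E}$ be a deterministic
dictionary with rows $\theta_j$, and suppose that
\begin{equation}
X=A\Theta+\sigma Z,\qquad \Theta\Theta^\top\succeq cN^2I_r,
\label{eq:model}
\end{equation}
where $c>0$ is fixed and $Z$ has independent standard normal entries. The
second condition says that the atoms are dense and well conditioned. A
sequence of rank-$r$ fits \emph{recovers} $\Theta$ if, after relabelling
rows, the cosine similarity of $v_j$ and $\theta_j$ tends to one in
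probability for each $j$. Equivalently, the atom recovery metric of
\cite{topnmf} tends to one.

\begin{theorem}
\label{thm:dichotomy}
In the model \eqref{eq:model}, the following hold.
\begin{enumerate}
\item If some sequence of barcode fits recovers $\Theta$, then
$\dist_1(\theta_j,\cN)=o(N^2)$ for every $j$.
\item Suppose that $\dist_1(\theta_j,\cN)=o(N^2)$ for every $j$, and use the
score $\lambda\sum_j\Def(v_j)$ with $\lambda>12\|X\|_F^2$. Then fits exist,
and all of them satisfy $\|WV-A\Theta\|_F=o(N)$. If $r=1$, they recover
$\Theta$.
\end{enumerate}
\end{theorem}

In rank one, the defect score thus recovers every dense atom that any barcode
score can recover. Since $\|X\|_F^2=O(N^2)$, the required weight is a
constant when the loss is averaged over entries, as it is in the experiments
of \cite{topnmf}. The score used there,
\begin{equation}
\CP_\alpha(v)=-\sum_i(1-d_i)^2-\alpha\Bigl(\|v\|_2^2-\sum_id_i^2\Bigr),
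\label{eq:cp}
\end{equation}
does not share this property.

\begin{proposition}
\label{prop:cp}
In \eqref{eq:model}, let $n=r=1$ and $A=1$. Let $\theta$ be the indicator of
one clique on $pN+o(N)$ vertices, where $0<p<1$. No sequence of fits for the
score $\lambda\CP_\alpha$ recovers $\theta$, even if $\lambda\ge0$ and
$\alpha>0$ depend on $N$ and on the data.
\end{proposition}

\subsection{Optimal error for cluster graphs}
\label{sec:cluster}

Fix $k\ge2$. Let $\theta$ be the indicator of disjoint cliques
$C_1,\dots,C_k$ of sizes $N_1\ge\dots\ge N_k$, with $N_j/N\to p_j>0$. Any
other vertices are isolated. For large $N$, $\theta$ is a strict local
minimiser of $\CP_\alpha$ \cite{topnmf}. We take $n=r=1$ and
$x=\theta+\sigma Z$. Let
\[
I_j:=\binom{N_j}2,\qquad O_j:=N_j(N_1+\dots+N_{j-1})
\]
count the pairs inside $C_j$ and the pairs joining $C_j$ to earlier cliques.
With $\varphi_\sigma$ the centred normal density of variance $\sigma^2$, put
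\[
B_\sigma(I,O):=\int_\R\min\{I\varphi_\sigma(t-1),O\varphi_\sigma(t)\}\,dt,
\qquad
R_N(\sigma):=\sum_{j=2}^kB_\sigma(I_j,O_j).
\]
Here $B_\sigma(I,O)$ is the expected number of errors made by the best single
threshold on $I$ edges and $O$ non-edges. For fixed $\sigma$, the ratio
$R_N(\sigma)/N^2$ has a positive limit.

\begin{theorem}
\label{thm:exact}
Fix $\sigma>0$ and let $\theta$ be as above.
\begin{enumerate}
\item Uniformly over all scores, every barcode fit $(w,v)$ satisfies
\[
\|v-\theta\|_1\ge R_N(\sigma)-o(N^2).
\]
The same bound holds for $\|wv-\theta\|_1$.
\item There is a score, depending only on $N$, $\sigma$ and $N_1,\dots,N_k$,
whose fits exist and all satisfy
$\|v-\theta\|_1\le R_N(\sigma)+o(N^2)$.
\end{enumerate}
\end{theorem}

The score in (2) prescribes a barcode with $k$ slightly different positive
levels. Its fits locate the cliques, but still admit noisy edges between
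them.

\begin{corollary}
\label{cor:two}
If the $k$ cliques have equal sizes and cover $U$, then the best single
threshold applied to all entries of $x$ has expected error at most
$2R_N(\sigma)$.
\end{corollary}

\begin{example}
For two cliques of size $N/2$ and $\sigma=1/2$, rounding at $1/2$
misclassifies about $15.9\%$ of the pairs. The optimal barcode score has
$\ell_1$ error about $10.9\%$ of $\binom N2$, and no score does better.
\end{example}

Exact recovery becomes possible only when the noise vanishes.

\begin{theorem}
\label{thm:threshold}
Let $\theta$ be as above and $\sigma^2=\nu/(8\log N)$, with $\nu>0$ fixed.
\begin{enumerate}
\item If $\nu<1$ and the score prescribes $\PH(\theta)$, then with high
probability every fit has $v=\theta$.
\item If $\nu>1$, then the infimum of $\|v-\theta\|_1$ over all scores and all
their fits is $N^{2-1/\nu+o(1)}$.
\end{enumerate}
\end{theorem}

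The optimal error therefore jumps from zero to more than $N$ as $\nu$ passes
one. Table~\ref{tab:thresholds} compares this threshold with two others.
Rounding makes independent errors with expected number $N^{2-1/\nu+o(1)}$,
which gives the first row. The last row is
\cite[Proposition~2.3]{bandeira} applied to $2x-1$.

\begin{table}[htbp]
\centering
\begin{tabular}{@{}ll@{}}
\toprule
Method & Exact recovery when $\sigma^2$ is at most $(1-\varepsilon)$ times\\
\midrule
Rounding each entry & $1/(16\log N)$ \quad(sharp)\\
Best barcode score & $1/(8\log N)$ \quad(sharp)\\
Semidefinite programme & $N/(8\log N)$\\
\bottomrule
\end{tabular}
\caption{Two equal cliques covering $U$, observed once in Gaussian noise.
Here $\varepsilon>0$ is fixed.}
\label{tab:thresholds}
\end{table}

\section{Conclusion}

Changing the graph score of Top-NMF can improve recovery from noise, and we
have identified where the improvement ends. For one noisy observation of a
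dense atom, the original score fails on a single clique, the defect score
recovers every nested clique, and no score recovers an atom far from that
class. For cluster graphs, the optimal error and the threshold for exact
recovery are determined. The common cause is that the barcode counts
components without recording their sizes.

These results concern the squared loss and the edge filtration of a complete
graph. They do not cover clique-complex filtrations, images or time series.
The lower bounds apply to global minimisers, and through $\gamma$ to points
that are nearly optimal in their fibre. They do not constrain a local method
started at the correct answer. The upper bounds also concern global
minimisers, and we claim no efficient algorithm for finding them. For
$r>1$, the positive result recovers the signal $A\Theta$ but does not assert
that the individual atoms are identifiable. It remains open whether a richer
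filtration can separate several dense groups at a fixed noise level.

\appendix
\section{Proofs}
\label{sec:proofs}

We use three standard inequalities \cite{blm}. The first is Hoeffding's
inequality. The second states that an $L$-Lipschitz function of a standard
Gaussian vector deviates from its mean by more than $s$ with probability at
most $2\exp(-s^2/(2L^2))$. The third is the Chernoff bound
$\Prob(Y<\mu-\sqrt{2\mu\ell})\le\exp(-\ell)$ for a sum $Y$ of independent
$[0,1]$-valued variables with $\Ex Y=\mu$. It implies
\begin{equation}
\Prob\bigl(Y<(1-\eta)\mu-\ell/(2\eta)\bigr)\le\exp(-\ell),
\qquad 0<\eta<1.
\label{eq:chernoff}
\end{equation}
Throughout, $\xi$ denotes a standard normal variable. Note that
$\max|Z|=O(\sqrt{\log N})$ and $\|Z\|_F=O(N)$.

\subsection{Reduction to one growing component}

\begin{proof}[Proof of Lemma~\ref{lem:star}]
List the edges $e_1,e_2,\dots$ by non-increasing weight, and put
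$P_t:=\{e_1,\dots,e_t\}$. Call $t$ a \emph{merging step} if $e_t$ joins two
components of $(U,P_{t-1})$. Let $\rho_t$ be the number of merging steps up to
$t$. The edge at the $i$th merging step has weight $d_i$.

Initially every vertex is the leader of its component. At the $i$th merging
step, retire one of the two leaders and call it $a_i$. Let $a_0$ be the final
leader, and put $S_t:=\{a_0,\dots,a_{\rho_t}\}$. Every vertex outside $S_t$ is
a leader at time $t$. The leader of a component $C$ meets at most $|C|-1$
edges of $P_t$, and $\sum_C(|C|-1)=\rho_t$. Hence
\begin{equation}
|P_t\cap K(S_t)|\ge t-\rho_t,\qquad
t\le\sum_C\binom{|C|}2\le\binom{\rho_t+1}2=|K(S_t)|.
\label{eq:leaders}
\end{equation}

We build a new list $f_1,f_2,\dots$ whose prefixes $F_t$ lie in $K(S_t)$. At
the $i$th merging step take $f_t:=a_0a_i$, which is unused because
$a_i\notin S_{t-1}$. At any other step take the edge of
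$K(S_t)\setminus F_{t-1}$ that comes first in the old list. One exists by
\eqref{eq:leaders}. Put $v^\circ(f_t):=v(e_t)$. An edge $a_ia_j$ with $0<i<j$
is used only after the $j$th merging step, so \eqref{eq:star} holds.

We claim that $|F_t\setminus P_t|\le\rho_t$ for every $t$. Let $s\le t$ be the
last non-merging step with $f_s\notin P_t$, or $s=0$ if there is none. If
$s>0$, every edge of $P_s\cap K(S_s)$ precedes $f_s$ in the old list and so
belongs to $F_{s-1}$. By \eqref{eq:leaders},
$|F_s\setminus P_t|\le\rho_s$, and this also holds for $s=0$. After step $s$
only merging steps can add edges outside $P_t$, and there are
$\rho_t-\rho_s$ of them. This proves the claim.

For $t=m_v(\tau)$ we have $E_\tau(v)=P_t$, $E_\tau(v^\circ)=F_t$ and
$\rho_t=\rho_v(\tau)$. Since $|F_t|=|P_t|$,
\[
\|v-v^\circ\|_1
=\int_0^\infty|E_\tau(v)\mathbin\triangle E_\tau(v^\circ)|\,d\tau
\le2\int_0^\infty\rho_v(\tau)\,d\tau=2T(v).
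\]
Finally, take any rearrangement satisfying \eqref{eq:star}. At level $\tau$,
the vertices $a_j$ with $d_j\ge\tau$ are joined to $a_0$, and the remaining
$a_j$ with $j>0$ are isolated. Its functions $m$ and $\rho$ are therefore
those of $v$.
\end{proof}

\subsection{The structure theorem}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Take the ordering and the weighting $v^\circ$ from Lemma~\ref{lem:star}. For
$e=a_ia_j$ with $i<j$, put $\iota(e):=j$, and call $e$ \emph{inner} if $i>0$.
Starting from $v^\circ$, exchange the weights of two inner edges $e,f$
whenever
\begin{equation}
\iota(e)\ge\iota(f),\qquad y(e)\le y(f)-\delta,
\label{eq:order}
\end{equation}
and the weight of $e$ exceeds that of $f$, say by $g>0$. The exchange
preserves \eqref{eq:star}, because $d_{\iota(e)}\le d_{\iota(f)}$. It moves
the weighting by $2g$ in $\ell_1$ and raises $\ip{y}{\cdot}$ by at least
$\delta g$. The fibre is finite, so the process stops at some
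$v^*\in\Fib(v)$, and
\[
\|v^*-v^\circ\|_1\le\frac2\delta\ip{y}{v^*-v^\circ}
\le\frac2\delta\bigl(\gamma(y,v)+\ip{y}{v-v^\circ}\bigr).
\]
The entries of $v-v^\circ$ sum to zero, so
$\ip{y}{v-v^\circ}\le\frac12\osc(y)\|v-v^\circ\|_1\le T(v)\osc(y)$. Thus
\begin{equation}
\|v-v^*\|_1\le\Delta_\delta(y,v)-T(v).
\label{eq:vstar}
\end{equation}

With $\max\varnothing=0$, define
\[
u_{a_j}(t):=\max\{v^*(e):e\text{ inner},\ \iota(e)\ge j,\ y(e)\le t\}.
\]
These are step functions of the stated kind. They are non-increasing in $j$,
so $\psi_t(f)=u_{a_{\iota(f)}}(t)$. Let $f$ be inner. Taking $e=f$ in the
maximum gives $v^*(f)\le\psi_{y(f)}(f)$. Every edge $e$ in the maximum that
defines $\psi_{y(f)-\delta}(f)$ satisfies \eqref{eq:order}. Since no exchange
is possible, $\psi_{y(f)-\delta}(f)\le v^*(f)$. For $f=a_0a_j$, we have
$v^*(f)=d_j$ and $\psi_t(f)\in[0,d_j]$. The sum in \eqref{eq:structure} with
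$v^*$ in place of $v$ is therefore at most $T(v)$. Adding \eqref{eq:vstar}
completes the proof.
\end{proof}

\subsection{General atoms}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
For a nested clique $\psi$ with vertex values in $[0,1]$, let
\[
L(\psi):=\sum_{e:\,y(e)\le t}(\theta(e)-\psi(e))_+
+\sum_{e:\,y(e)\ge t+\delta}(\psi(e)-\theta(e))_+ .
\]
For fixed $\psi$, the contributions of the edges are independent and lie in
$[0,1]$, and $\Ex L(\psi)\ge\kappa\dist_1(\theta,\cN)$. Rounding the vertex
values down to multiples of $1/N$ changes $L$ by at most $N/2$ and leaves
$(N+1)^N$ possibilities. Apply \eqref{eq:chernoff} to each, with $\eta=1/2$
and $\ell=N\log(N+1)+N$. With probability at least $1-\exp(-N)$, every such
$\psi$ satisfies
\[
L(\psi)\ge\frac\kappa2\dist_1(\theta,\cN)-N\log(N+1)-2N.
\]
Given $v$, apply Theorem~\ref{thm:structure}, and let $\epsilon(e)$ be the
summands in \eqref{eq:structure}. If $y(e)\le t$, then
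$v(e)\le\psi_t(e)+\epsilon(e)$. If $y(e)\ge t+\delta$, then
$v(e)\ge\psi_t(e)-\epsilon(e)$. Since $\theta\le1$, it follows that
$L(\min\{\psi_t,1\})\le\|v-\theta\|_1+\Delta_\delta(y,v)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}(1)]
Rescale each $v_j$ to have norm $\|\theta_j\|_2$, and rescale $w_j$
inversely. Then $\|V-\Theta\|_F=o(N)$. The matrix $W$ still minimises the loss
for this $V$, and Lemma~\ref{lem:fibre}(1) still holds because fibres commute
with scaling.

Put $Q:=X-AV$. The inequality $\|X-WV\|_F^2\le\|Q\|_F^2$ gives
\[
\|(W-A)V\|_F^2\le2\ip{QV^\top}{W-A}.
\]
The matrix $Z\Theta^\top$ has a fixed number of centred Gaussian entries of
variance at most $N^2$. Hence
\[
QV^\top=\sigma Z\Theta^\top+\sigma Z(V-\Theta)^\top+A(\Theta-V)V^\top=o(N^2).
\]
Also $VV^\top\succeq(c-o(1))N^2I_r$. Therefore $W-A=o(1)$, and
$\|X-WV-\sigma Z\|_F=o(N)$.

Let $A_j$ be column $j$ of $A$, and put
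$y:=\theta_j+\sigma Z^\top A_j/\|A_j\|_2^2$. With high probability $w_j\ne0$,
and the last two estimates give $\|y-y_j\|_2=o(N)$. Since
$\gamma(y_j,v_j)=0$,
\[
\gamma(y,v_j)\le2\|v_j\|_2\|y-y_j\|_2=o(N^2).
\]
Moreover $T(v_j)\le N^{3/2}$ by \eqref{eq:T}, and
$\osc(y)=O(\sqrt{\log N})$. Thus $\Delta_1(y,v_j)=o(N^2)$. The vector $y$
satisfies the hypothesis of Proposition~\ref{prop:general} with $t=0$,
$\delta=1$ and $\kappa=\Prob(\sigma\xi\ge\|A_j\|_2)$. As
$\|v_j-\theta_j\|_1\le N\|v_j-\theta_j\|_2=o(N^2)$, the deterministic
quantity $\dist_1(\theta_j,\cN)$ is $o(N^2)$.
\end{proof}

\subsection{The defect score}

\begin{proof}[Proof of Proposition~\ref{prop:def}]
The first two assertions follow from the definition. Fix $\tau$. Let the
non-trivial components of the level graph have $s_i+1$ vertices, where
$s_i\ge1$, and let $g$ be the number of missing edges inside these
components. The integrand in \eqref{eq:def} equals $g+\sum_{i<j}s_is_j$. The
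set $E_\tau(\bar v)$ consists of all pairs of non-isolated vertices, so
\[
|E_\tau(\bar v)\setminus E_\tau(v)|=g+\sum_{i<j}(s_i+1)(s_j+1).
\]
This lies between the integrand and four times the integrand, and integration
gives the inequalities. If $\Def(v)=0$, then $v=\bar v\in\cN$. If $v\in\cN$,
the integrand vanishes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}(2)]
Each $v_j$ has an entry equal to one, so non-negativity gives
$\|w_j\|_2\le\|WV\|_F$. The objective is therefore continuous with compact
sublevel sets, and fits exist. At a fit, optimality under scaling of $W$
gives $\ip{X-WV}{WV}=0$. Hence $\|X-WV\|_F$ and $\|w_j\|_2$ are at most
$\|X\|_F$. Put $g:=\bar v_j-v_j\in[0,1]^E$. Replacing $v_j$ by $\bar v_j$
raises the loss by at most
\[
\|X\|_F^2(2\|g\|_2+\|g\|_2^2)\le3\|X\|_F^2\|g\|_1\le12\|X\|_F^2\Def(v_j),
\]
and lowers the score by $\lambda\Def(v_j)$. Thus $\Def(v_j)=0$, and every row
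lies in $\cN$.

Choose a deterministic $\Psi$ with rows in $\cN\cap[0,1]^E$ and
$\|\Theta-\Psi\|_F=o(N)$. Its rows are non-zero for large $N$, so
$M_0:=A\Psi$ has a feasible factorisation with score zero. For $M:=WV$, the
inequality $\|X-M\|_F\le\|X-M_0\|_F$ gives
\[
\|M-M_0\|_F^2\le2\ip{A(\Theta-\Psi)+\sigma Z}{M-M_0}.
\]
For some ordering of $U$, a nested clique depends only on the later endpoint
of each edge. Such functions form a space of dimension $N-1$. It follows that
$M-M_0$ lies in one of $(N!)^r$ deterministic subspaces of dimension at most
$nrN+1$. By Gaussian concentration and a union bound, the projections of $Z$
onto all of them have norm $O(\sqrt{N\log N})$. Consequently
\[
\|M-A\Theta\|_F\le3\|A(\Theta-\Psi)\|_F+O(\sqrt{N\log N})=o(N).
\]
If $r=1$, then $\|A\Theta\|_F$ is of order $N$, so the cosine similarity of
$M$ and $A\Theta$ tends to one. It is the product of the cosine similarities
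of $w_1$ with $A$ and of $v_1$ with $\theta_1$. Both lie in $[0,1]$, so both
tend to one.
\end{proof}

\subsection{The clique-promoting score}

\begin{proof}[Proof of Proposition~\ref{prop:cp}]
Suppose that the fits $(w,v)$ recover $\theta$. Let $\hat v$ be $v$ rescaled
to norm $\|\theta\|_2$. Then $\|\hat v-\theta\|_2=o(N)$ and
$\ip{x}{\hat v}=\|\theta\|_2^2+o(N^2)$. The vector $z:=wv$ is the projection
of $x$ onto the ray through $\hat v$, so $\|z-\theta\|_2=o(N)$. In particular
$w>0$ with high probability, and $\|z\|_2^2=(p^2+o(1))N^2/2$. There is also
$\varepsilon=o(1)$ such that $|z(e)-\theta(e)|\le\varepsilon$ on all but
$o(N^2)$ edges. Put $\mu:=\lambda\alpha/w^2$.

By \eqref{eq:cp},
\[
\CP_\alpha(v)=\Pi(v)-\alpha\|v\|_2^2-(N-1),\qquad
\Pi(v):=\sum_ih(d_i),\quad h(s):=2s+(\alpha-1)s^2.
\]
The function $h$ is increasing on $[0,1]$ and $h(0)=0$. Hence $\Pi$ is
non-decreasing in each edge weight.

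We first bound $\mu$. Put $b:=(1-\varepsilon)/w$, which is at most one because
$w=\max z\ge1-\varepsilon$. The level graph at $b$ has at least
$(p^2-o(1))N^2/2$ edges. Thus $s:=(\rho_v(b)-1)/(N-2)$ satisfies
$p-o(1)\le s\le1$. Fix $e_0$ with $v(e_0)=1$. Let $v^0$ and $v^1$ equal one on
$e_0$, and equal $0$ and $b$ respectively on all other edges. Then
\[
\Pi(v)\ge h(1)+(\rho_v(b)-1)h(b)=(1-s)\Pi(v^0)+s\Pi(v^1).
\]
Comparing the fit with $(0,v^i)$ gives
$\lambda\CP_\alpha(v)\le\|x\|_2^2+\lambda\CP_\alpha(v^i)$ for $i=0,1$.
Averaging with weights $1-s$ and $s$ yields
\[
\|x\|_2^2\ge\lambda\alpha\bigl(s\|v^1\|_2^2-\|v\|_2^2\bigr)
\ge\mu\,(p-p^2-o(1))N^2/2 .
\]
With high probability $\|x\|_2^2\le(1+\sigma^2)N^2$, so $\mu\le\mu_0$ for a
constant $\mu_0=\mu_0(p,\sigma)$.

Now let $e\ne e_0$ satisfy $0<z(e)\le2$. Setting $v(e)$ to zero keeps $v$ in
$\cA$ and does not increase $\Pi$. Optimality therefore requires
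$2x(e)z(e)+(\mu-1)z(e)^2\ge0$, whence $x(e)\ge-\mu_0$. This applies to all but
$o(N^2)$ edges of the clique. By the law of large numbers, however, a fixed
positive fraction of these edges have $x(e)<-\mu_0$. This is a contradiction.
\end{proof}

\subsection{The lower bound for cluster graphs}

We use the notation of Section~\ref{sec:cluster}. For bounded $\sigma$ we have
$x(E)>0$ with high probability, so Lemma~\ref{lem:fibre}(2) applies.

\begin{lemma}
\label{lem:prefix}
Among sets $S\subseteq U$ of a given size, $\theta(K(S))$ is maximised by
filling $C_1$ first, then $C_2$, and so on. For all $S\subseteq U$ and
$a,b\ge0$,
\begin{equation}
a\,\theta(E\setminus K(S))+b\,\bigl(|K(S)|-\theta(K(S))\bigr)
\ge\sum_{j=2}^k\min\{aI_j,bO_j\}.
\label{eq:prefix}
\end{equation}
\end{lemma}

\begin{proof}
Treat isolated vertices as further cliques with $I_j=0$. We have
$\theta(K(S))=\sum_j\binom{|S\cap C_j|}2$. The greedy vector of intersection
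sizes majorises every other one with the same total, so convexity gives the
first assertion. It is therefore enough to prove \eqref{eq:prefix} for greedy
sets. While $C_j$ is being filled, with $s$ of its vertices in $S$, the left
side is a constant plus $-a\binom s2+bs(N_1+\dots+N_{j-1})$. This is concave
in $s$, so the minimum is attained at some $S=C_1\cup\dots\cup C_l$ with
$l\ge0$. Its value there is $\sum_{j\le l}bO_j+\sum_{j>l}aI_j$.
\end{proof}

\begin{lemma}
\label{lem:lower}
Let $\sigma=\sigma_N>0$ be bounded, and fix $\delta\in(0,1)$. With high
probability, every $v\in\Rnn^E$ satisfies
\[
\|v-\theta\|_1\ge(1-\delta)R_N\Bigl(\frac\sigma{1+2\delta}\Bigr)
-\Delta_\delta(x,v)-O_\delta(N\log N).
\]
\end{lemma}

\begin{proof}
For $s:U\to\R\cup\{+\infty\}$, put $s(ab):=\max\{s(a),s(b)\}$ and
\[
Y(s):=\#\{e:\theta(e)=1,\ x(e)<s(e)\}
+\#\{e:\theta(e)=0,\ x(e)\ge s(e)+2\delta\}.
\]
For deterministic $s$, let $S_t:=\{a:s(a)\le t\}$. Then $e\in K(S_t)$ exactly
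when $t\ge s(e)$, so
\[
\Ex Y(s)=\int_\R\Bigl[\varphi_\sigma(t-1)\,\theta(E\setminus K(S_t))
+\varphi_\sigma(t+2\delta)\bigl(|K(S_t)|-\theta(K(S_t))\bigr)\Bigr]dt .
\]
By \eqref{eq:prefix} and the substitution $t+2\delta=(1+2\delta)t'$, this is
at least $R':=R_N(\sigma/(1+2\delta))$. There are $\exp(O_\delta(N\log N))$
functions $s$ with values in $(\delta\mathbb Z\cap[-2N,2N])\cup\{+\infty\}$.
By \eqref{eq:chernoff} with $\eta=\delta$, with high probability all of them
satisfy
\begin{equation}
Y(s)\ge(1-\delta)R'-O_\delta(N\log N).
\label{eq:Y}
\end{equation}
We may also assume that $\|x\|_\infty\le N$.

Given $v$, Theorem~\ref{thm:structure} with $y=x$ shows that
\begin{align*}
\|v-\theta\|_1+\Delta_\delta(x,v)
&\ge\sum_{\theta(e)=1}\bigl(1-\psi_{x(e)}(e)\bigr)_+
+\sum_{\theta(e)=0}\psi_{x(e)-\delta}(e)\\
&\ge\int_0^1\Bigl[\#\{e:\theta(e)=1,\ \psi_{x(e)}(e)<\tau\}\\
&\qquad\qquad+\#\{e:\theta(e)=0,\ \psi_{x(e)-\delta}(e)\ge\tau\}\Bigr]d\tau .
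\end{align*}
Fix $\tau\in(0,1]$, and let $t_a$ be the least $t$ with $u_a(t)\ge\tau$, or
$+\infty$ if there is none. A finite $t_a$ is a value of $x$. We have
$\psi_t(ab)\ge\tau$ exactly when $t\ge\max\{t_a,t_b\}$. If $s(a)$ is $t_a$
rounded down to $\delta\mathbb Z\cup\{+\infty\}$, the integrand is at least
$Y(s)$. Now apply \eqref{eq:Y}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(1)]
For a fit, $\gamma(x,v)=\gamma(x,wv)=0$. By \eqref{eq:T}, $T(v)\le N$ and
$T(wv)\le\sqrt N\|x\|_2=O(N^{3/2})$. For fixed $\delta$, both values of
$\Delta_\delta$ are therefore $o(N^2)$, uniformly over all fits. The limit of
$R_N(\sigma)/N^2$ is continuous in $\sigma$, so the result follows from
Lemma~\ref{lem:lower} on letting $\delta$ decrease to zero.
\end{proof}

\subsection{A score attaining the lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(2)]
Put $t_1:=-\infty$ and $t_j:=\frac12+\sigma^2\log(O_j/I_j)$ for $j\ge2$. The
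numbers $t_2<\dots<t_k$ converge to distinct finite limits, and
\begin{equation}
B_\sigma(I_j,O_j)=I_j\Prob(1+\sigma\xi<t_j)+O_j\Prob(\sigma\xi\ge t_j).
\label{eq:bayes}
\end{equation}
A \emph{chain} $\mathbf S$ is a sequence
$\varnothing=S_0\subset S_1\subset\dots\subset S_k\subseteq U$ with
$|S_j|=N_1+\dots+N_j$. Its layers are $L_j:=K(S_j)\setminus K(S_{j-1})$, of
sizes $I_j+O_j$. Define
\[
F(\mathbf S):=\bigcup_{j=1}^k\{e\in L_j:x(e)\ge t_j\}.
\]
Let $S_j^*:=C_1\cup\dots\cup C_j$, $F^*:=F(\mathbf S^*)$ and
$m_j:=\lfloor\Ex|F^*\cap K(S_j^*)|\rfloor$. In particular $m_1=I_1$.

\emph{The score.} Let $h_j:=1-(j-1)/N$ for $j\le k$, and $h_{k+1}:=0$.
Prescribe the barcode given by
\[
m_v(\tau)=m_j,\qquad \rho_v(\tau)=|S_j^*|-1
\qquad(h_{j+1}<\tau\le h_j).
\]
It depends only on $N$, $\sigma$ and the clique sizes. For large $N$ and
$j\ge2$, we have $N\le m_j-m_{j-1}\le I_j+O_j$. By Chebyshev's inequality,
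$|F^*\cap K(S_j^*)|=m_j+O(N)$. We can thus change $F^*$ in $O(N)$ edges,
within $K(S_k^*)$, so that it has exactly $m_j$ edges in each $K(S_j^*)$ and
joins a fixed vertex of $C_1$ to all other vertices of $S_k^*$. Give its edges
in layer $j$ the weight $h_j$. This weighting has the prescribed barcode, so
fits exist, and its inner product with $x$ is $x(F^*)+o(N^2)$.

Let $v$ be the basis of any fit. Take $v^\circ$ from Lemma~\ref{lem:star}, let
$F$ be its support, and let $\mathbf S$ be the chain of initial segments of
the vertex ordering. Then $F\subseteq K(S_k)$ and
$\|v-\mathbf 1_F\|_1=O(N)$. Since $v$ maximises $\ip{x}{\cdot}$ on the fibre,
\begin{equation}
x(F)\ge x(F^*)-o(N^2).
\label{eq:compare}
\end{equation}
Furthermore $E_{h_j}(v^\circ)\subseteq K(S_j)$. Hence
$M_j:=|F\cap K(S_j)|\ge m_j$, with equality for $j=1$ and $j=k$, and
$K(S_1)\subseteq F$.

\emph{An identity for $x(F)$.} Put $g_1(s):=s$, $g_j(s):=(s-t_j)_+$ for
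$2\le j\le k$, and $g_{k+1}:=0$. Each $b_j:=g_j-g_{j+1}$ is non-decreasing,
non-constant and $1$-Lipschitz. Summing over the layers gives
\begin{equation}
x(F)=\sum_{j=2}^kt_j(M_j-M_{j-1})
+\sum_{j=1}^k\sum_{e\in K(S_j)}b_j(x(e))-\Lambda,
\label{eq:identity}
\end{equation}
where
\[
\Lambda:=\sum_{j=2}^k\ \sum_{e\in L_j\cap(F\triangle F(\mathbf S))}
|x(e)-t_j|\ge0 .
\]
For $1<j<k$, the coefficient of $M_j$ in \eqref{eq:identity} is
$t_j-t_{j+1}<0$. The first sum is therefore at most
$\sum_{j\ge2}t_j(m_j-m_{j-1})$. The same identity holds for $F^*$ and
$\mathbf S^*$, with $\Lambda=0$ and $M_j=m_j+O(N)$.

By Gaussian concentration and a union bound over the $2^N$ sets $S$,
\[
\sum_{e\in K(S)}b_j(x(e))
=|K(S)|\,\Ex b_j(\sigma\xi)+c_j\,\theta(K(S))+O(N^{3/2})
\]
uniformly in $S$ and $j$. Here $c_j:=\Ex[b_j(1+\sigma\xi)-b_j(\sigma\xi)]$ has
a positive limit. Substituting the two identities into \eqref{eq:compare}
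gives
\[
\Lambda+\sum_{j=1}^kc_j\bigl(\theta(K(S_j^*))-\theta(K(S_j))\bigr)\le o(N^2).
\]
Every term is non-negative by Lemma~\ref{lem:prefix}, so every term is
$o(N^2)$.

\emph{The error.} For fixed $\varepsilon>0$, with high probability at most
$C\varepsilon N^2$ entries of $x$ lie within $\varepsilon$ of one of
$t_2,\dots,t_k$, where $C=C(k,\sigma)$. Hence
$|F\mathbin\triangle F(\mathbf S)|\le\Lambda/\varepsilon+C\varepsilon N^2$.
As $\varepsilon$ is arbitrary, this symmetric difference has size $o(N^2)$. We
have also shown that $\theta(L_j)=I_j+o(N^2)$ for every $j$, and that
$\theta(E\setminus K(S_k))=o(N^2)$.

There are at most $(k+1)^N$ chains. By Hoeffding's inequality, uniformly over
all of them, $\|\mathbf 1_{F(\mathbf S)}-\theta\|_1$ is within $O(N^{3/2})$ of
\[
\theta(E\setminus K(S_k))+\sum_{j=1}^k\Bigl[\theta(L_j)\Prob(1+\sigma\xi<t_j)
+\bigl(|L_j|-\theta(L_j)\bigr)\Prob(\sigma\xi\ge t_j)\Bigr].
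\]
For our chain, the term $j=1$ is $o(N^2)$, and \eqref{eq:bayes} shows that the
whole expression is $R_N(\sigma)+o(N^2)$. Since
$\|v-\mathbf 1_{F(\mathbf S)}\|_1=o(N^2)$, the result follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
The function $H(s):=B_\sigma(I_1,sN_1^2)$ is concave and non-decreasing, with
$H(0)=0$. Therefore
\[
R_N(\sigma)=\sum_{s=0}^{k-1}H(s)\ge\sum_{s=0}^{k-1}\frac s{k-1}H(k-1)
=\frac k2H(k-1).
\]
There are $kI_1$ edges and $\binom k2N_1^2$ non-edges. By homogeneity of
$B_\sigma$, the best single threshold has expected error
$kH((k-1)/2)\le kH(k-1)$.
\end{proof}

\subsection{The threshold for exact recovery}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Let $\nu<1$. By the first paragraph of Example~\ref{ex:sharp}, each
$v'\in\Fib(\theta)\setminus\{\theta\}$ deletes $s\ge N_k-1$ edges of $\theta$
and adds $s$ others. For given $s$, the number of such $v'$ is at most
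\[
\binom{|E|}s^2\le\Bigl(\frac{3|E|}s\Bigr)^{2s}\le(CN)^{2s},
\]
where $C$ depends only on $p_k$ and $N$ is large. The variable
$\ip{x}{v'-\theta}$ is normal with mean $-s$ and variance $2s\sigma^2$. It is
non-negative with probability at most $\exp(-s/(4\sigma^2))=N^{-2s/\nu}$. The
sum $\sum_{s\ge1}(CN^{1-1/\nu})^{2s}$ tends to zero. With high probability,
$\theta$ is thus the unique maximiser of $\ip{x}{\cdot}$ on its fibre, and
Lemma~\ref{lem:fibre}(2) gives (1).

Let $\nu>1$, and fix $\delta\in(0,1)$ with $(1+2\delta)^2<\nu$. For
$\sigma':=\sigma/(1+2\delta)$,
\[
R_N(\sigma')\ge2\min\{I_2,O_2\}\,\Prob(\sigma'\xi\ge1/2)
=N^{2-(1+2\delta)^2/\nu+o(1)}.
\]
The limiting exponent exceeds one, whereas
$\Delta_\delta(x,v)=O(N\sqrt{\log N})$ uniformly over all fits.
Lemma~\ref{lem:lower} gives the lower bound in (2), since $\delta$ can be
arbitrarily small.

For the upper bound, let $v$ be the indicator of $\{e:x(e)\ge1/2\}$, which
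lies in $\cA$ with high probability. It maximises $\ip{x}{\cdot}$ among all its
rearrangements, so it is the basis of a fit for the score prescribing
$\PH(v)$. Its expected error is
$|E|\,\Prob(\sigma\xi\ge1/2)\le N^{2-1/\nu}$, and Markov's inequality
completes the proof.
\end{proof}

\end{document}
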